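# A GAUSSIAN CUE CAN STARVE EVERY EFFICIENT LEARNER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradient starvation is usually treated as a defect of training, to be repaired by a better loss, optimizer, or prediction head. We show that it can be a property of the data. We construct a task on which stochastic gradient descent trains a two-layer convolutional network to cue-free accuracy $1-o(1)$, both without a cue and with a label-independent one. When this single Gaussian cue is correlated with the label, even at an inverse-polynomial level, no polynomial-time learner exceeds cue-free accuracy $1/2+o(1)$. Nor can one compute features on which a fresh linear head attains nontrivial logistic loss. The lower bound follows from the quantum hardness of worst-case lattice problems and is unconditional for statistical-query learners. Under the same assumption, we classify the cues that can cause such irreparable starvation. A linearly embedded cue of fixed dimension can do so exactly when it has a label-dependent Gaussian factor. For every other cue, one efficient procedure recovers whatever any noise-tolerant learner would have learned with the cue randomized. Among centered noisy scalar cues, only the Gaussian mean shift can irreparably reduce accuracy.

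## 1 INTRODUCTION

A model trained with an easy cue may learn less about another predictive feature. Anonymous (2026) give a controlled test for this effect. They train with an informative cue (run B), with no cue (run W), and with an uninformative cue (run N). They attribute a deficit to the cue only if W and N both succeed while B falls substantially behind.

A positive result raises a further question: could some other procedure have learned the feature from B's data? Remedies such as spectral decoupling, example reweighting, and last-layer retraining rely on a positive answer (Pezeshki et al., 2021; Liu et al., 2021; Kirichenko et al., 2023). That answer is plausible. The data of B contain everything that W sees. An imperfect cue leaves errors that only the other feature can fix, and the success of N shows that the extra coordinate is harmless in itself.

We show that the answer can be negative for all efficient procedures at once, and we determine when. There are three results.

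First, we give a task on which SGD passes the three-run test for starvation and no efficient learner can undo the deficit (Theorems 1 and 2). The cue is one Gaussian coordinate and may be almost useless for prediction.

Second, we characterize the cue distributions for which such a task exists (Theorem 3).

Third, we sharpen the characterization for scalar cues when learning is measured by accuracy (Theorem 4). The one irreparable case is the Gaussian mean shift, which is a standard model of a spurious feature (Sagawa et al., 2020).

## 2 RELATED WORK

**Starvation of particular training procedures.** Existing theory treats specified models and optimizers. These include linearized networks (Pezeshki et al., 2021), linear models (Puli et al., 2023; Anonymous, 2026), and two-layer networks on structured data (Shah et al., 2020; Qiu et al., 2024). The closest result is by LaBonte & Muthukumar (2026). They prove that an almost perfect cue still dominates SGD at the sample size that suffices to learn XOR in isolation. Our lower bound covers every polynomial budget and every algorithm, and it allows almost uninformative cues.

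**Limits on removing a cue.** Without annotations, it can be impossible to tell which of two learned features is spurious (Lin et al., 2022). We remove this ambiguity by letting the learner return a list of models. Gu et al. (2025) prove NP-hardness of finding invariant predictors across environments. Zhou et al. (2026) derive a computational barrier to spurious-correlation removal from a black-box hypothesis on sparse recovery. To our knowledge, these barriers do not come with matched cue-free and randomized-cue tasks that are easy. That comparison is what makes the cue's label information the cause of the difficulty.

**Hard features and independent components.** Periodic functions of a hidden direction are hard for gradient methods (Shamir, 2018). With noise, they are hard for all efficient algorithms under lattice assumptions (Bruna et al., 2021; Song et al., 2021). Conversely, a low-order correlation can make a hard feature accessible to gradient descent (Daniely & Malach, 2020; Bardone & Goldt, 2024). We combine these ideas and show that a cue can conceal the helpful correlation.

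The special role of Gaussians in independent component analysis is classical (Comon, 1994). Our subspace-recovery lemma is a supporting tool from that tradition. It follows the enumerate-and-extend plan of Vempala & Xiao (2011) and randomizes eigenvalues as in Goyal et al. (2014).

## 3 COMPARING WHAT CAN BE LEARNED

### 3.1 Three runs and an arbitrary learner

The label $y$ is uniform on $\{\pm1\}$. A *cue law* is a pair $Q=(Q_+,Q_-)$ of efficiently samplable distributions on $\mathbb R^q$, each with a finite exponential moment. A *task* in dimension $D$ consists of:

- a linear isometry $U:\mathbb R^q\to\mathbb R^D$;
- class-conditional laws for a *core* $z\in\operatorname{range}(U)^\perp$;
- a *response* $M$, which assigns a real score to each model.

Inputs are $x=z+Uc$. In B, $c\sim Q_y$ independently of $z$ given $y$. In W, $c=0$. In N, $c\sim(Q_++Q_-)/2$ independently of $(z,y)$.

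A *family* is a set of tasks with one cue law and unbounded dimensions, such that $\mathbb E\|z\|^k\le\operatorname{poly}(D)$ for each fixed $k$. The core is otherwise arbitrary. A learner knows the family but not the task.

### 3.2 Requiring that no learner can repair the deficit

**Definition 1 (Irreparable cue).** A target $\beta$ is *reachable from run X* if some randomized polynomial-time learner does the following on every sufficiently large task in the family. From samples of X it returns a list of models that, with probability at least $2/3$, contains one with $M\ge\beta$. For W and N, the learner must tolerate added $\mathcal N(0,\tau^2I)$ noise on its training inputs, for some inverse-polynomial $\tau$.

A cue law is *irreparable* if there are a family, a target $\beta$, and an $\varepsilon>0$ such that $\beta$ is reachable from W and from N, while $\beta-\varepsilon$ is not reachable from B. It is *irreparable for accuracy* if $M$ can be taken to be cue-free accuracy.

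The noise requirement excludes reference learners that depend on the low-order digits of their inputs.

### 3.3 The hardness assumption

**Assumption 1 (Continuous LWE).** Let $s_0$ be uniform on the unit sphere of $\mathbb R^n$. Consider independent samples
$$(x,\ \sqrt n\langle s_0,x\rangle+\xi/n \bmod 1),\qquad x\sim\mathcal N(0,I_n),\quad \xi\sim\mathcal N(0,1).$$
No randomized polynomial-time algorithm distinguishes them, with non-negligible advantage, from samples whose second entry is uniform and independent of $x$.

Bruna et al. (2021) prove that such a distinguisher would give a polynomial-time quantum algorithm for approximating the worst-case lattice problems GapSVP and SIVP within polynomial factors. Their theorem requires frequency at least $2\sqrt n$, noise width in $(0,1)$, and a polynomially bounded ratio of the two. In their normalization our parameters are $\sqrt{2\pi n}$ and $\sqrt{2\pi}/n$.

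## 4 HOW A CUE CAN STOP EVERY LEARNER

This section describes the construction and the results. Appendix A fixes the measurements, and Appendix B gives each formal statement followed by its proof.

### 4.1 A cue can hide the trace of a feature

Let $d=4n$, fix a constant $C$, and take any $\delta,\rho\in[d^{-C},C]$. Define
$$\theta=\arctan(\rho/\delta),\qquad \gamma=2\sqrt n/\sin\theta,\qquad \chi(\omega)=\operatorname{sign}\sin(2\pi\omega).$$
Let $(u,v)$ be a uniformly random orthonormal pair in $\mathbb R^d$. An input has two patches:
$$x_2\sim\mathcal N(0,I_d),\qquad y=\chi\big(\gamma\langle v,x_2\rangle+\xi/n\big),\qquad x_1=\delta yv+g+cu. \tag{1}$$
Here $\xi\sim\mathcal N(0,1)$ and $g\sim\mathcal N(0,I-uu^\top)$ are independent noises. The scalar cue $c$ has law $Q_y=\mathcal N(\rho y,1)$.

The second patch almost determines the label, provided that $v$ is known precisely. The first patch carries a faint trace of $v$. In W and N this trace reveals the direction, because $\mathbb E[yx_1]=\delta v$. In B,
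$$x_1\mid y\ \sim\ \mathcal N\big(y(\delta v+\rho u),\,I\big). \tag{2}$$
The trace is still present, but only its sum with the cue's mean can be observed. Separating the two terms is as hard as finding a periodic feature with no trace at all.

For $\delta\to0$, every efficient learner on B therefore has cue-free accuracy at most $1/2+o(1)$, and refitting a linear head cannot reduce the logistic loss below $\log2-o(1)$ (Theorem 1 and Corollary 1). This remains true with $\Omega(d)$ additional cue-free or cue-annotated examples. Meanwhile SGD on a two-layer convolutional network succeeds in both W and N (Theorem 2).

The obstacle is purely computational, since exhaustive search succeeds on B (Proposition 1). The mechanism also operates without high frequencies. For a fixed piecewise-constant label rule, the cue raises a nearly linear sample cost to any prescribed polynomial in the statistical-query model (Proposition 2).

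### 4.2 Only Gaussian factors cannot be repaired

Call a subspace $G\subseteq\mathbb R^q$ a *Gaussian factor* of $Q$ if, under each $Q_y$, the projection $P_Gc$ is Gaussian and independent of $P_{G^\perp}c$. Degenerate Gaussians are allowed. The factor is *informative* if the law of $P_Gc$ depends on $y$. Under Assumption 1, Theorem 3 states that
$$Q\text{ is irreparable}\iff Q\text{ has an informative Gaussian factor}. \tag{3}$$

The repair is unconditional. From B's data alone it builds polynomially many training sets, one of which is close in total variation to a sample from N. Any learner can then be run on all of them.

For example, the $\pm\rho$ cue of Anonymous (2026) with reliability $0<r<1$ is non-Gaussian, so its effect can be repaired for every core. At $r=1$ it is a degenerate Gaussian and is irreparable. Their distinction between perfect and imperfect cues thus has a counterpart that holds for all algorithms. Equation (3) also shows that imperfection alone does not guarantee a repair.

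### 4.3 What changes when the response is accuracy

A Gaussian cue can carry label information through its variance. To conceal such a cue, the core needs many directions with the same variance pattern. Those directions would then predict the label themselves. The cue can still suppress the response to a specified feature, but accuracy can be recovered. Among centered scalar cues that are not functions of the label, only $Q_y=\mathcal N(ym,\sigma^2)$ with $m\ne0$ is irreparable for accuracy (Theorem 4).

## 5 DISCUSSION AND CONCLUSION

The usual account of starvation is that a cue lowers the loss and thereby weakens the gradient for other features. In our construction the cue may barely lower the loss. It corrupts the statistic that makes the other feature tractable, and no efficient change to the objective can restore that statistic. A single example observed with and without the cue does restore it, because the difference reveals $u$. Access to the cue can therefore be necessary for repair.

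The results have limits. The hard tasks are constructed, and we do not claim that image benchmarks resemble them. Our SGD updates all parameters, but its initialization and schedule make the hidden layer nearly stationary after one large step. The classification assumes a conditionally independent cue of fixed dimension, embedded orthogonally to the core. The repair returns a list, and its polynomial cost may be large. We do not address the conjecture of Anonymous (2026) about unmodified gradient flow.

## REPRODUCIBILITY STATEMENT

No result depends on an experiment or a numerical computation. Every use of Assumption 1 is marked in the corresponding statement.

## AI USE STATEMENT

An AI model wrote this paper, including its proofs. The proofs have not been machine-checked.

## A MEASUREMENTS AND CONVENTIONS

**Responses.** The logistic loss is $\ell(t)=\log(1+e^{-t})$. For a logit $f$, put $h=\tanh(f/2)$. Its cue-free Brier skill is
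$$M(f)=1-\mathbb E_{\mathrm W}(y-h)^2\le 2\,\mathbb E_{\mathrm W}[yh].$$
The cue-free classification error is at most $1-M(f)$.

For a feature map $\Phi:\mathbb R^{2d}\to[-1,1]^p$ on task (1), define
$$\mathcal C(x_1)=\mathbb E_{(x_2,y)}[\,y\,\Phi(x_1,x_2)\,],\qquad \Gamma_X=\mathbb E_{x_1\sim X}\|\mathcal C(x_1)\|^2 .$$
The first patch is held fixed in $\mathcal C$. Thus $\Gamma_X$ measures how the features respond to the class of the second patch.

**The suppression criterion.** We use the criterion of Anonymous (2026), with sums over updates $t\le T$ in place of integrals. Fix $\beta,\epsilon,\alpha\in(0,1)$. For both $Y=\mathrm W$ and $Y=\mathrm N$, it requires that:

1. $M^Y_t\ge\beta$ for some $t\le T$;
2. $M^{\mathrm B}_t\le(1-\epsilon)M^Y_t$ at the first such $t$;
3. $\sum_t(M^Y_t-M^{\mathrm B}_t)\ge\alpha\sum_t[M_t^Y]_+$.

**Computation.** As is customary for continuous LWE, we describe algorithms over the reals and suppress rounding to polynomially many bits. Efficient learners return models as circuits. A statistical query is a function of $(x,y)$ with values in $[-1,1]$. An oracle of tolerance $\tau$ may return any number within $\tau$ of its expectation.

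## B MATHEMATICAL STATEMENTS AND PROOFS

For task (1), set $e=\cos\theta\,v+\sin\theta\,u$ and $s=\sin\theta\,v-\cos\theta\,u$. Then
$$v=\cos\theta\,e+\sin\theta\,s,\qquad u=\sin\theta\,e-\cos\theta\,s,\qquad \delta v+\rho u=\sqrt{\delta^2+\rho^2}\;e. \tag{4}$$
In the lower bounds we fix $e$ and reveal it to the learner. The remaining secret $s$ is uniform on the unit sphere of $e^\perp$. By (2), the law of $(x_1,y)$ in B does not depend on $s$.

### B.1 Randomness left after annotated examples

*Side data* are independent examples, each from a prescribed run, given with their labels and cue values. The next lemma plays the role that leakage resilience plays for ordinary LWE (Goldwasser et al., 2010).

**Lemma 1.** *There is $\kappa=\kappa(C)>0$ with the following property. For side data $S$ of $k\le2\kappa d$ examples, one can efficiently sample $(S,J,v_0)$, where $J:\mathbb R^n\to e^\perp$ is an isometry and $v_0\perp\operatorname{range}(J)$. If $s_0$ is an independent uniform unit vector in $\mathbb R^n$ and*
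$$v=v_0+\tfrac12\sin\theta\,Js_0, \tag{5}$$
*then $(S,v)$ is within total variation $e^{-\Omega(n)}$ of its true law.*

*Proof.* Draw a secret $s^*$ and generate $S$ from it. Project the $2k$ patches onto $e^\perp$, and let $F$ be the span of the projections. They have the form $\nu_is^*+g_i$, where the $g_i$ are independent standard Gaussians in $\{e,s^*\}^\perp$.

The $\nu_i$ are sub-Gaussian with a constant depending only on $C$, and they are independent across examples. Hence $\Pr(\|\nu\|^2>n)\le2^ke^{-n/K}$ for some $K=K(C)$. The Gaussian matrix with columns $g_i$ has least singular value at least $\sqrt{4n-2}-\sqrt{2k}-t$, except with probability $e^{-t^2/2}$. So for small $\kappa$, with probability $1-e^{-\Omega(n)}$, this singular value is at least $\sqrt n$ and $\|\nu\|\le\sqrt n$. On that event, every coefficient vector $a$ satisfies
$$\Big\|s^*-\sum_ia_i(\nu_is^*+g_i)\Big\|^2\ge(1-\langle a,\nu\rangle)^2+\langle a,\nu\rangle^2\ge\tfrac12 .$$
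Thus $r=\operatorname{dist}(s^*,F)>1/2$.

The law of $(s^*,S)$ is invariant under orthogonal maps that fix $e$. Given $S$ and $P_Fs^*$, the rest of $s^*$ is therefore uniform on the sphere of radius $r$ in $(F+\mathbb Re)^\perp$. Draw a uniformly random isometry $[J,b]$ from $\mathbb R^{n+1}$ into this space. Whenever $r\ge1/2$, the vector
$$s=P_Fs^*+\sqrt{r^2-1/4}\;b+\tfrac12Js_0$$
has the same conditional law as $s^*$. Take
$$v_0=\cos\theta\,e+\sin\theta\big(P_Fs^*+\sqrt{r^2-1/4}\;b\big).$$
If $r<1/2$, discard $F$ and use the same formulas with $F=\{0\}$ and $r=1$. This happens with probability $e^{-\Omega(n)}$. ∎

### B.2 No efficient learner acquires the feature

**Theorem 1 (Starvation of every learner).** *On task (1), suppose a learner receives $e$, side data of at most $\kappa d$ examples, and access to B. Let it output $\Phi:\mathbb R^{2d}\to[-1,1]^p$, and let $X\in\{\mathrm W,\mathrm N\}$.*

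*(a) Under Assumption 1, if the learner runs in polynomial time on samples from B, then $\mathbb E\,\Gamma_X=d^{-\omega(1)}$.*

*(b) Unconditionally, there is $c_0>0$ such that, if the learner makes at most $e^{c_0d}$ statistical queries to B of tolerance $e^{-c_0d}$, then $\mathbb E\,\Gamma_X\le pe^{-c_0d}$ for some valid oracle and all large $d$.*

*Proof.* Add to the side data one example from X, hidden from the learner. Call its first patch $x_1^\circ$, so that $\mathbb E\Gamma_X=\mathbb E\|\mathcal C(x_1^\circ)\|^2$. Generate $(S,J,v_0)$ by Lemma 1. This changes the expectation by at most $pe^{-\Omega(n)}$.

(a) Let $(x,\omega)$ be a sample from the testing problem in Assumption 1. Draw a standard Gaussian $g'$ in $\operatorname{range}(J)^\perp$ and set
$$x_2=Jx+g',\qquad y=\chi(\omega+\gamma\langle v_0,g'\rangle),\qquad x_1\sim\mathcal N\big(y\sqrt{\delta^2+\rho^2}\,e,\ I\big).$$
By (5) and the choice of $\gamma$,
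$$\gamma\langle v,x_2\rangle=\sqrt n\langle s_0,x\rangle+\gamma\langle v_0,g'\rangle .$$
A continuous LWE sample therefore becomes an exact sample from B. If instead $\omega$ is uniform, then $y$ is a uniform sign independent of $x_2$ and of the side data.

Run the learner on transformed samples. Transform two further samples into $(x_2,y)$ and $(x_2',y')$, and compute
$$Z=\tfrac1p\,yy'\,\big\langle\Phi(x_1^\circ,x_2),\Phi(x_1^\circ,x_2')\big\rangle\in[-1,1].$$
Accept with probability $(1+Z)/2$. In the uniform case $\mathbb EZ=0$. In the other case $\mathbb EZ=\mathbb E\Gamma_X/p\pm e^{-\Omega(n)}$. Since $p$ is polynomial, Assumption 1 gives the claim.

(b) We use the pairwise-correlation method of Feldman et al. (2017). Condition on $(S,J,v_0)$ and on the learner's random choices. Write
$$\psi_v(x_2)=\mathbb E[y\mid x_2]=\sum_{j\ne0}\hat\psi_je^{2\pi ij\gamma\langle v,x_2\rangle}.$$
The series converges absolutely and $|\hat\psi_j|\le1$.

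Let $v,v'$ arise in (5) from independent $s_0,s_0'$. Except with probability $2e^{-n/8}$, we have $|\langle s_0,s_0'\rangle|\le1/2$. In that case
$$\gamma^2\|jv-lv'\|^2\ge n\|js_0-ls_0'\|^2\ge n(j^2+l^2)/2,$$
so in Gaussian $L^2$,
$$|\langle\psi_v,\psi_{v'}\rangle|\le\sum_{j,l\ne0}e^{-2\pi^2\gamma^2\|jv-lv'\|^2}\le e^{-n}.$$
The operator $\mathbb E[\psi_v\otimes\psi_v]$ thus has squared Hilbert–Schmidt norm $\mathbb E\langle\psi_v,\psi_{v'}\rangle^2\le3e^{-n/8}$. Every fixed function $g$ with $|g|\le1$ therefore satisfies
$$\mathbb E_{s_0}\langle g,\psi_v\rangle^2\le2e^{-n/16}. \tag{6}$$

Let $\mathrm B_0$ be B with $x_2$ replaced by an independent Gaussian. It does not depend on $s_0$, and B has density $1+y\psi_v(x_2)$ relative to it. The expectations of a query $\mathsf q$ under the two laws differ by $\langle g,\psi_v\rangle$, where $g(x_2)=\mathbb E_{x_1,y}[y\,\mathsf q(x_1,x_2,y)]$.

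Let the oracle return the $\mathrm B_0$ expectation whenever this is valid. The sequence of queries produced by these answers does not depend on $s_0$. By (6) and a union bound, all the answers are valid except with probability $2e^{3c_0d-n/16}$. When they are, the output is a fixed map $\Phi_0$. Apply (6) to each coordinate of $\Phi_0(x_1^\circ,\cdot)$, use $\|\mathcal C\|^2\le p$ on the exceptional event, and take $c_0$ small. ∎

**Corollary 1 (Predictions and fresh heads).** *For $X\in\{\mathrm W,\mathrm N\}$, every coordinate $h$ of $\Phi$ and every linear head $(a,b)$ satisfy*
$$\mathbb E_X[yh]\le\delta+\sqrt{\Gamma_X},\qquad \mathbb E_X\,\ell\big(y(\langle a,\Phi\rangle+b)\big)\ge\log2-\delta^2/2-\|a\|\sqrt{\Gamma_X}.$$
*In the setting of Theorem 1(a), the following therefore hold with probability $1-o(1)$. Every returned classifier has cue-free accuracy at most $(1+\delta)/2+o(1)$. Every head of polynomial norm has loss at least $\log2-\delta^2/2-o(1)$, even if it is fitted on unlimited cue-free data.*

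*Proof.* The patches are independent given $y$. Hence
$$\mathbb E[\Phi\mid x_1,y]=\bar\Phi(x_1)+y\,\mathcal C(x_1),\qquad \bar\Phi(x_1)=\mathbb E_{x_2}\Phi(x_1,x_2).$$
In W and N, the first patch depends on $y$ only through $\langle v,x_1\rangle\sim\mathcal N(\delta y,1)$. Its two class-conditional laws are within total variation $\delta$, which gives the first bound.

Its mutual information with $y$ is at most $\delta^2/2$. Every logit that depends only on $x_1$ therefore has loss at least $\log2-\delta^2/2$. The second bound follows from Jensen's inequality given $(x_1,y)$ and the fact that $\ell$ is 1-Lipschitz. ∎

### B.3 SGD succeeds in both reference runs

Consider the network with filters shared across the patches,
$$f(x)=\sum_{i=1}^2\ \sum_{0<|j|\le m}a_{ij}\,[\langle w_j,x_i\rangle+b_j]_+ .$$
Initialize it at $w_j=0$, $b_j=R|j|d/m$, and $a_{ij}=\operatorname{sign}(j)/R$. Train all parameters on the logistic loss. The first step has rate $2R^2/\delta$, uses a class-balanced batch of size $N_0$, and produces $f_1$. Each later step has rate $\eta/R^2$ and uses one fresh example. The use of a large first step follows Daniely & Malach (2020) and Ba et al. (2022).

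**Theorem 2 (Reference progress and suppression).** *There are polynomially bounded $m,R,N_0,T,1/\eta$, depending only on $d,\delta,\rho$, such that the following statements about cue-free Brier skill hold with probability $1-o(1)$, for every orthonormal pair $(u,v)$.*

*(a) In both W and N, $\frac1T\sum_{t=1}^TM(f_t)\ge1-o(1)$.*

*(b) Under Assumption 1, run B has $M(f_t)\le2\delta+o(1)$ throughout any polynomial budget. It meets the suppression criterion at budget $T$ whenever $3\delta\le\min\{(1-\epsilon)\beta,\,1-\alpha\}$.*

*Proof.* (a) Put $\tilde a=Ra$ and $(\tilde w_j,\tilde b_j)=(w_j,b_j)/R$. Then $f=\langle\tilde a,\phi(x)\rangle$, where $\phi_{ij}=[\langle\tilde w_j,x_i\rangle+\tilde b_j]_+$. After the first step, $\tilde a$ has learning rate $\eta$ and $(\tilde w_j,\tilde b_j)$ has rate $\eta/R^4$. Let $\phi^*$ denote the features at the ideal values $(\operatorname{sign}(j)v,\ |j|d/m)$. These features ignore the cue.

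*The first step.* Initially $f=0$, because units $j$ and $-j$ cancel. Class balance makes the gradients in $a$ and $b$ vanish. The step sets $\tilde w_j=\operatorname{sign}(j)\hat\mu/\delta$, where $\hat\mu$ is the batch mean of $y(x_1+x_2)$.

In W and N, $\mathbb E\hat\mu=\delta v+\mathbb E[yx_2]$. The Fourier series of $\psi_v$ gives
$$\|\mathbb E[yx_2]\|\le\sum_{j\neq0}2\pi|j|\gamma\,e^{-2\pi^2j^2\gamma^2}\le e^{-n}.$$
By Chebyshev's inequality, for any inverse-polynomial $\zeta$, a polynomial $N_0$ ensures $\|\hat\mu/\delta-v\|\le\zeta$ with probability $1-o(1)$.

*A good output layer.* Let $f^*(t)=\sqrt n\sin(2\pi\gamma t)$ and $\omega=\gamma\langle v,x_2\rangle+\xi/n$. The density of $\omega\bmod1$ is at most 2, so
$$\mathbb E\,\ell\big(yf^*(\langle v,x_2\rangle)\big)\le\mathbb E\,\ell\big(\sqrt n\,|\sin2\pi\omega|\big)+2\pi/\sqrt n=O(n^{-1/2}). \tag{7}$$
On $[-d,d]$, the ideal units $j=\pm m$ span the affine functions. The other units supply kinks at the nonzero interior multiples of $d/m$. Piecewise-linear interpolation therefore gives a polynomial $m$ and a vector $a^*$ of polynomial norm such that
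$$|\langle a^*,\phi^*(x)\rangle-f^*(\langle v,x_2\rangle)|\le1/n\qquad\text{whenever }\|x_2\|\le d.$$

*The remaining parameters.* Let $\tilde a_1$ be the output layer of $f_1$, which equals its initial value. Choose, in order,
$$L=8d\sqrt m,\qquad \eta=\frac1{nL^2},\qquad T=\Big\lceil\frac{n(1+\|\tilde a_1-a^*\|^2)}{\eta}\Big\rceil,$$
$$\Lambda=\|\tilde a_1\|+\|a^*\|+T\eta L,\qquad \zeta=\frac1{n\Lambda L},\qquad R^4=\frac{2T\eta\Lambda d}{\zeta}.$$
With probability $1-o(1)$, all patches in the $T$ later examples have norm at most $d$, with or without the cue. Work on this event.

If every hidden unit is within $2\zeta$ of its ideal value, then $\|\phi\|\le L$ and $\|\phi-\phi^*\|\le\zeta L$ on these inputs. One step then moves $\tilde a$ by at most $\eta L$. While $\|\tilde a\|\le\Lambda$, one step moves each hidden unit by at most $2\eta\Lambda d/R^4=\zeta/T$. By induction, all these bounds hold through step $T$.

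*Regret.* Let $(x^t,y^t)$ be the example used to update $f_t$. The function $\ell_t(a)=\ell(y^t\langle a,\phi_t(x^t)\rangle)$ is convex and $L$-Lipschitz. As in Zinkevich (2003),
$$\|\tilde a_{t+1}-a^*\|^2\le\|\tilde a_t-a^*\|^2-2\eta\,[\ell_t(\tilde a_t)-\ell_t(a^*)]+\eta^2L^2 .$$
Summing shows that the average of $\ell_t(\tilde a_t)-\ell_t(a^*)$ is at most $1/n$.

The output of $a^*$ is within $2/n$ of $f^*$. Removing the cue from $x^t$ changes $f_t(x^t)$ by at most $2\Lambda\zeta L=2/n$. Writing $z^t$ for the cue-free input, we obtain
$$\frac1T\sum_t\ell\big(y^tf_t(z^t)\big)\le\frac1T\sum_t\ell\big(y^tf^*(\langle v,x_2^t\rangle)\big)+\frac5n .$$
By (7) and Markov's inequality, the right side is $o(1)$ with probability $1-o(1)$.

The Brier loss $(y-\tanh(f/2))^2$ is at most $\min\{4,\,4\ell(yf)\}$. Each $(z^t,y^t)$ is a sample from W independent of $f_t$. Azuma's inequality now gives (a).

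(b) Apply Theorem 1(a) and Corollary 1 to the map $\Phi$ whose coordinates are $\tanh(f_t/2)$ for all $t$ in the budget. This bounds all iterates simultaneously. The procedure commutes with a common rotation of both patches, so the bound for random $(u,v)$ holds for each fixed pair.

By (a), both references reach $\beta$. At either first crossing, $M^{\mathrm B}\le2\delta+o(1)\le(1-\epsilon)\beta$. Finally,
$$\sum_t(M_t^Y-M_t^{\mathrm B})\ge T(1-2\delta-o(1))\ge\alpha T\ge\alpha\sum_t[M^Y_t]_+ .\qquad∎$$

### B.4 Unlimited computation and fixed label rules

**Proposition 1 (The information is present).** *Exhaustive search on $d^2$ samples from B attains cue-free accuracy $1-o(1)$ with probability $1-o(1)$. With $d-1$ additional cue-free inputs, polynomial time and polynomially many samples suffice. The amount of side data in Theorem 1 is therefore optimal up to a constant factor.*

*Proof.* Suppose $\|\hat v-v\|\le1/(n\gamma)$. Then $\gamma\langle\hat v,x_2\rangle-\omega$ is a centered Gaussian of variance at most $2/n^2$. Since $\omega\bmod1$ has bounded density,
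$$\Pr\big(\chi(\gamma\langle\hat v,x_2\rangle)\ne y\big)=o(1). \tag{8}$$
A net of the unit sphere at this scale has $e^{O(d\log d)}$ points. Minimize the empirical error over the net and apply Hoeffding's inequality.

For the second claim, the first patches of $d-1$ cue-free inputs span $u^\perp$ almost surely. Projecting onto their span turns B into W, and Theorem 2(a) applies. ∎

**Proposition 2 (A fixed label rule).** *Fix $k\ge2$ and $0<a<1/4$, and take $\rho=1$ and $\delta=d^{-a}$. There is a function $\psi:\mathbb R\to\{\pm1\}$ with at most $k$ sign changes such that replacing the label in (1) by $y=\psi(\langle v,x_2\rangle)$ has the following effect.*

*From W or N, any $N_0\gg d^{1+2a}$ samples efficiently give cue-free accuracy $1-o(1)$. From B, polynomially many statistical queries of tolerance $\tau=\sqrt2\,(3d^{-2a})^{k/2}$ give expected cue-free accuracy at most $1/2+o(1)$, for some valid oracle.*

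This tolerance is the sampling error of an average over order $d^{2ak}$ examples.

*Proof.* Given $k$ integrable functions on an interval, some sign function with at most $k$ sign changes is orthogonal to all of them (Hobby & Rice, 1965). After changing variables by the Gaussian distribution function, this gives a $\psi$ orthogonal in Gaussian $L^2$ to all polynomials of degree below $k$.

In W and N, the batch mean of $yx_1/\delta$ is an estimate $\hat v$ with error $o(1)$. Use the classifier $\psi(\langle\hat v,x_2\rangle)$.

For B, condition on one cue-free test patch and on $P_Fs$, as in Lemma 1. Then $v=v_0+rs'$, where $r\le1$ and $s'$ is a uniform unit vector in a $(d-2)$-dimensional space orthogonal to $v_0$. With probability $1-o(1)$,
$$\|v_0\|^2\le\cos^2\theta+\|P_Fs\|^2\le2d^{-2a}.$$
The Hermite expansion gives $|\langle\psi_v,\psi_{v'}\rangle|\le|\langle v,v'\rangle|^k$. For conditionally independent $v,v'$, this is at most $\tau^2/2$ except with probability $\pi_0=\exp(-\Omega(d^{1-4a}))$.

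Fix $g$ with $|g|\le1$, and let $\mathcal E=\{\langle g,\psi_v\rangle>\tau\}$. If $\mathcal E$ has positive probability, then
$$\tau^2\le\big\|\mathbb E[\psi_v\mid\mathcal E]\big\|^2\le\tau^2/2+\pi_0/\Pr(\mathcal E)^2 .$$
So $\Pr(\mathcal E)\le\sqrt{2\pi_0}/\tau=d^{-\omega(1)}$, and the same holds for $-g$. Using this in place of (6) in the proof of Theorem 1(b) gives $\mathbb E\Gamma_{\mathrm W}=o(1)$. The proof of Corollary 1 applies unchanged. ∎

### B.5 The classification of cue laws

**Theorem 3 (Dichotomy).** *(a) If $Q$ has no informative Gaussian factor, then in every family, every target reachable from N is reachable from B. If $Q$ has no nonzero Gaussian factor, the same holds for targets reachable from W.*

*(b) Under Assumption 1, every $Q$ with an informative Gaussian factor is irreparable.*

**Lemma 2 (Locating the non-Gaussian part).** *For each $Q$ there is a subspace $V^*\subseteq\mathbb R^q$ whose orthogonal complement is a Gaussian factor, with the following property. For every family and inverse-polynomial $\zeta$, a polynomial-time algorithm on B returns at most $D^q$ orthogonal projectors. With probability at least $0.95$, one is within $\zeta$ of the projector onto $UV^*$ in operator norm.*

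*Proof.* Let $S_y$ be the covariance of $Q_y$, and let $\kappa_{k,y}$ be its cumulant tensor of order $k$. Define $V$ by
$$V^\perp=\{a:\ \kappa_{k,y}(a,\cdot,\dots,\cdot)=0\text{ for all }k\ge3\text{ and both }y\}.$$
Since $q$ is finite, the orders up to some $k_0$ already define $V$. Let $V^*$ be the smallest subspace that contains $V$ and is invariant under $S_+$ and $S_-$.

For small $a\perp V^*$ and $b\in V^*$, the cumulant generating function of $Q_y$ satisfies
$$K_y(a+b)=K_y(b)+\langle a,\mathbb E_{Q_y}c\rangle+\tfrac12a^\top S_ya .$$
A moment generating function near zero determines the law, so $(V^*)^\perp$ is a Gaussian factor. If $V=\{0\}$, return the zero projector. Otherwise let $p=\dim V$.

*A random block matrix.* Let $T_{k,y}$ be the order-$k$ cumulant of $x$ given $y$ in B. It is the sum of the cue and core cumulants, which are supported on orthogonal subspaces. Let $T_{k,y}[g]$ be its contraction with $g$ in one index, flattened to a $D\times D^{k-2}$ matrix. For independent standard Gaussians $g_1,\dots,g_q$, put
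$$H=\sum_{i=1}^q\sum_{k=3}^{k_0}\sum_yT_{k,y}[g_i]\,T_{k,y}[g_i]^\top .$$
The cross terms vanish because $k-2\ge1$. Thus $H=UH_cU^\top+H_z$, with $H_z$ supported on $\operatorname{range}(U)^\perp$.

The matrix $H_c$ is a homogeneous quadratic function of $\Xi=U^\top[g_1\cdots g_q]$, and $H_z$ is independent of $\Xi$. Almost surely $\Xi$ is invertible, and then $\ker H_c=V^\perp$.

*Separating the eigenvalues.* Write $\Xi=r\Theta$ with $r=\|\Xi\|_F$. The variable $r$ has bounded density and is independent of $(\Theta,H_z)$. The eigenvalues of $H$ on $UV$ are $r^2\lambda_i(\Theta)$ for $i\le p$. Choose a constant $\lambda_0>0$ such that $\min_i\lambda_i(\Theta)\ge\lambda_0$ with probability at least $0.99$.

For $\lambda\ge\lambda_0$ and any real $\nu$, the set $\{r\ge0:|r^2\lambda-\nu|\le\Delta\}$ has length at most $\sqrt{2\Delta/\lambda_0}$. Take $\Delta$ to be a small constant multiple of $D^{-2}$. A union bound shows that, with probability at least $0.98$, the spectra of $H$ on $UV$ and on $(UV)^\perp$ are separated by $\Delta$.

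*Estimating $UV$.* Cumulants are polynomials in moments. For any inverse-polynomial $\zeta'\le1$, the moment bounds and Chebyshev's inequality give a symmetric estimate with $\|\hat H-H\|\le\zeta'\Delta/4$, with probability at least $0.99$.

By Weyl's inequality, exactly $p$ eigenvalues of $\hat H$ lie within $\Delta/4$ of the spectrum on $UV$. Each corresponding unit eigenvector $w$ has $\|(H-\hat\lambda)w\|\le\zeta'\Delta/4$, so its component outside $UV$ has norm at most $\zeta'/3$. Enumerate all sets of $p$ vectors from an eigenbasis of $\hat H$. One set gives a projector within $O(\zeta')$ of $P_{UV}$.

*Extending to $UV^*$.* The class covariances $\Sigma_y$ of $x$ satisfy $\Sigma_yU=US_y$. Form
$$\sum_AA\,P_{UV}A^\top,$$
where $A$ ranges over all products of fewer than $q$ factors from $\{\Sigma_+,\Sigma_-\}$, including the identity. This matrix has range $UV^*$, and its nonzero eigenvalues depend only on $Q$.

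Substitute each candidate projector and estimates of $\Sigma_\pm$ that are accurate to $\zeta'$ with probability $0.99$. Keep the top $\dim V^*$ eigenvectors. For the correct candidate the matrix error is $\zeta'\operatorname{poly}(D)$. The spectral gap is constant, so the error of the resulting projector is also $\zeta'\operatorname{poly}(D)$. Choose $\zeta'$ to make this at most $\zeta$. ∎

*Proof of Theorem 3.* (a) Let $P$ project onto $UV^*$, and take independent examples $(x,y)$ and $(x',y')$ from B. By hypothesis, the cue component in $(V^*)^\perp$ has a label-independent law. It is therefore independent of the label, the core, and the other cue component together. It follows that
$$\big((I-P)x+Px',\ y\big)$$
has exactly the law of N.

Suppose the learner for N uses $n'$ samples and tolerates noise $\tau$. For each projector $\hat P$ from Lemma 2, run this learner, within its time bound, on fresh examples of the form
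$$\big((I-\hat P)x+\hat Px'+\mathcal N(0,\tau^2I),\ y\big).$$
If $\|\hat P-P\|\le\zeta$, the entire training set is within total variation $n'\zeta\,\mathbb E\|x-x'\|/\tau$ of a noisy sample from N. An inverse-polynomial $\zeta$ makes this at most $0.01$.

The union of the returned lists then reaches the target with probability above $1/2$. Two independent repetitions raise this above $2/3$. If $Q$ has no nonzero Gaussian factor, then $V^*=\mathbb R^q$, and the same argument with $(I-\hat P)x$ simulates W.

(b) Write $c=(c_G,c')$, where $c_G\mid y\sim\mathcal N(m_y,S_y)$ is an informative Gaussian factor of dimension $q_0$. Use (4) with $\theta=\pi/4$, a fixed public $e$, and an unknown $s$. Generate $(x_2,y)$ as in (1).

Let $Z$ be a $q_0\times d$ matrix whose columns are independent $\mathcal N(0,S_y)$ vectors, and put
$$X=\sqrt2\,m_ye^\top+Z.$$
Given $y$, the vector $Xu$ has law $\mathcal N(m_y,S_y)$ and is independent of $X(I-uu^\top)$. Take the core to be $(X(I-uu^\top),0,x_2)$, and embed the cue as $(c_Gu^\top,c',0)$. For models $h$ with values in $[-1,1]$, let the response be the probe contrast
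$$M(h)=\mathbb E[y\,h(0,0,x_2)].$$

An input from B has the law of $(X,c',x_2)$, and $(X,c')$ can be generated from $y$ without knowing $s$. Apply the reduction in Theorem 1(a) with no side data, with $x_1^\circ$ replaced by zero, and with $\Phi$ equal to the returned list. It shows that all models in the list have negligible response, except with negligible probability over $s$ and the training.

For W and N, choose $a\in\mathbb R^{q_0}$ such that the law of $a^\top c_G$ depends on $y$. Apply $a^\top$ to the matrix block of the input, obtaining a vector in $\mathbb R^d$. Note that $(I-uu^\top)e=v/\sqrt2$. The difference between the two class means of this vector is
$$a^\top(m_+-m_-)\,v .$$
The difference between its two class covariances, applied to $e$, is
$$\big(a^\top(S_+-S_-)a\big)\,v/\sqrt2 .$$
The uninformative cue and the added noise cancel from both differences. At least one of the two coefficients is a nonzero constant. Polynomially many samples therefore estimate $v$ within $1/(n\gamma)$, and (8) gives response $1-o(1)$. Take $\beta=0.9$ and $\varepsilon=0.8$. ∎

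### B.6 Scalar cues and accuracy

**Theorem 4 (Only a mean shift destroys accuracy).** *Suppose Assumption 1 holds. Let the cue be scalar, with $\mathbb Ec=0$, and not a function of the label. It is irreparable for accuracy if and only if $Q_y=\mathcal N(ym,\sigma^2)$ with $m\ne0$ and $\sigma>0$.*

*Proof.* For such a cue, rescale task (1) by $\sigma$, with $\rho=|m|/\sigma$ and $\delta=1/d$. Embed the cue along $\operatorname{sign}(m)u$. In W and N, estimating $\mathbb E[yx_1]$ and applying (8) gives accuracy $1-o(1)$, also with added noise. In B, Corollary 1 bounds the accuracy of every listed classifier by $1/2+o(1)$.

For the converse, Theorem 3(a) leaves only the case $Q_y=\mathcal N(m_y,\sigma_y^2)$ with unequal variances. By symmetry assume $\sigma_-<\sigma_+$. Let $u$ be the cue direction, and suppose accuracy $\beta$ is reachable from N. Fix $\varepsilon>0$, a large constant $k$, and a small inverse-polynomial $\zeta\le1/k$.

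Let $T_y$ be the fourth cumulant of $x$ given $y$ in B, flattened to a $D\times D^3$ matrix. Put
$$H=\sum_y\big[(\Sigma_y-\sigma_y^2I)^2+T_yT_y^\top\big].$$
Then $Hu=0$. Compute a symmetric estimate with $\|\hat H-H\|\le\zeta^3$. Let $E$ be the span of its eigenvectors with eigenvalue at most $\zeta^2$. Since $\|\hat Hu\|\le\zeta^3$, we have $\operatorname{dist}(u,E)\le\zeta$.

*Case 1: $\dim E<k$.* A $\zeta$-net of the unit sphere of $E$ has polynomial size and contains a vector within $3\zeta$ of $u$. Use the corresponding rank-one projectors in the proof of Theorem 3(a). This reaches $\beta$ from B.

*Case 2: $\dim E\ge k$.* Choose orthonormal $e_1,\dots,e_k\in E$. Let $w=(\langle e_i,x\rangle)_{i\le k}$, with class means $\mu_y$ in B.

We have $e_i^\top He_i\le2\zeta^2$. Given $y$, the covariance of $w$ is therefore $\sigma_y^2I+O(\zeta)$ entrywise, and all its fourth cumulants are $O(\zeta)$. Consequently $\|w-\mu_y\|^2$ has mean $k\sigma_y^2+O(1)$ and variance
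$$\sum_{i,j}\big[\operatorname{cum}(w_i,w_i,w_j,w_j)+2\operatorname{Cov}(w_i,w_j)^2\big]=O(k).$$
So $\|w-\mu_y\|/\sqrt k\to\sigma_y$ in probability as $k\to\infty$, uniformly over tasks.

Let $b$ be a unit vector parallel to $\mu_+-\mu_-$, chosen arbitrarily if the means coincide. Projecting orthogonally to $b$ gives
$$\|w-\mu_-\|\ge\|w-\mu_+\|-|\langle w-\mu_+,b\rangle| .$$
In class $+1$, the last term has second moment $O(1)$. Removing the cue moves $w$ by at most $|c|$, which also has second moment $O(1)$.

Estimate $\mu_-$ within distance 1, and predict $-1$ exactly when
$$\|w-\hat\mu_-\|\le\sqrt k\,(\sigma_++\sigma_-)/2 .$$
For $k$ large enough in terms of $Q$ and $\varepsilon$, this classifier has cue-free accuracy at least $1-\varepsilon\ge\beta-\varepsilon$.

In both cases $\beta-\varepsilon$ is reachable from B. Since $\varepsilon$ was arbitrary, the cue is not irreparable for accuracy. ∎
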